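# Test Networks for Nested Monotonicity in Multiclass Network Equilibrium

Claude

*Autonomous unpublished manuscript*

It has been proposed to check the nested monotonicity of a multiclass cost operator on a small network. We determine how reliable this check is when each arc cost is drawn from a given family, up to a positive factor and class-specific additive constants, and all constants and demands may vary. With two classes and continuously differentiable costs, three parallel arcs decide the property for all networks, up to an arbitrarily small regularization, while two arcs do not. A family that passes this test is either triangular or monotone after a change of units. With three or more classes no finite network is an exact test, even for two affine cost functions. For each finite family of affine costs, however, the error made by testing all networks of size at most $n$ decays exponentially in $n$. For an explicit set of three-class families, the worst error is $2^{-\Theta(n)}$.

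*Key words:* multiclass traffic equilibrium; nested monotonicity; diagonal stability; squared rectangles

## Introduction

Cost operators of multiclass traffic models are seldom monotone. Marcotte and Wynter (2004) observed that they may still be *nested monotone* in the sense of Cohen and Chaplais (1988): each class faces a strongly monotone problem once the preceding classes have reacted to its flow. The equilibrium arc flows are then unique, and convergent algorithms are available.

The property is hard to verify, because it involves the reaction functions of the whole network. In their Remark 2.10, Marcotte and Wynter suggest a remedy for networks whose arc costs agree up to additive and multiplicative constants. They propose to examine a small subnetwork, perhaps one arc, and to treat the outcome as an approximate test. No error estimate is given. This paper asks how large a test network must be for its verdict to hold on every network.

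We fix a family of cost functions and let the constants and demands vary. The *margin* of the family on a network is the amount by which the own-class slopes can be lowered before nested monotonicity fails there. A test network is *exact* if its margin always equals the infimum of the margins over all networks. The answer depends on the number of classes.

- For two classes, three parallel arcs are an exact test, for nonlinear as well as affine costs. No network with fewer arcs is exact.
- For three or more classes, no network is exact. With five classes, even a single affine cost function can defeat every test network.
- For a fixed finite affine family and any number of classes, networks with $O(\log(1/\varepsilon))$ arcs determine the margin within $\varepsilon$. Over a compact set of three-class families, this order is both necessary and sufficient.

We know of no earlier exactness result or error bound for tests of nested monotonicity. The closest network results concern uniqueness. Milchtaich (2005), Richman and Shimkin (2007), and Bhaskar et al. (2009) characterize topologies that ensure uniqueness for broad classes of costs. Fixing the costs and varying the game is the viewpoint of Harks and Klimm (2012). Harks (2026) relates monotonicity to uniqueness in atomic splittable games, and also builds networks from a local defect of the cost function.

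Several of our tools are classical. Weighting the classes goes back to Rosen (1965), and the separation argument that yields the weights is that of Barker et al. (1978). There is an analogy with the structured singular value, whose scaling bound is exact for few blocks (Doyle 1982) and becomes exact after an infinite enlargement of the system (Bercovici et al. 1990, Ball et al. 2014). Our small networks are built from the correspondence between networks and tilings of Brooks et al. (1940) and from a theorem of Kenyon (1996). The obstruction for three classes is arithmetic, in the spirit of Dehn's (1903) theorem on squared rectangles.

Section 1 defines the tests and shows that one or two arcs can mislead. The exact two-class test is established in §2, and the exponential error bound in §3. Section 4 contains the lower bounds, and §5 concludes.

## 1. Drawbacks with Testing on One or Two Arcs

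A *network* $G$ is a finite loopless directed multigraph with arc set $\mathcal A$, together with a nonempty set $\mathcal W$ of origin-destination (OD) pairs, each joined by a path. Its *size* is $|\mathcal A||\mathcal W|$, the number of flow variables of one class. We write $P_k$ for $k$ parallel arcs joining one OD pair.

There are $m$ classes, with demands $d_i^w\ge0$. A feasible flow $x=(x_{ia}^w)$ satisfies flow conservation and the bounds $0\le x_{ia}^w\le d_i^w$. We put $x_{ia}=\sum_w x_{ia}^w$, and denote by $x_a\in\mathbb R^m$ the vector of these totals on arc $a$. For a class $i$, inner products and norms refer to the totals $(x_{ia})_{a\in\mathcal A}$.

Given a cost operator $t$, class $i$ is *in equilibrium* at $x$ if $\langle t_i(x),y_i-x_i\rangle\ge0$ for every feasible $y_i$. If this holds at two flows $x$ and $\tilde x$, then
$$\langle t_i(x)-t_i(\tilde x),x_i-\tilde x_i\rangle\le0.\tag{1}$$

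**DEFINITION 1.1 (NESTED MONOTONICITY).** The operator $t$ is nested monotone *at level $k$* if there is $\alpha>0$ such that
$$\langle t_k(x)-t_k(\tilde x),x_k-\tilde x_k\rangle\ge\alpha\|x_k-\tilde x_k\|^2\tag{2}$$
whenever $x,\tilde x$ are feasible, the classes $i>k$ have the same arc totals in both, and the classes $i<k$ are in equilibrium at both. It is *nested monotone* if this holds at every level.

Under nested monotonicity, (1), (2), and induction on $k$ show that the equilibrium arc totals of the first $k$ classes are determined by those of the other classes. Thus Definition 1.1 is strong nested monotonicity in the arc totals, the variables used in §4 of Marcotte and Wynter (2004). In particular, all equilibria have the same arc totals.

**DEFINITION 1.2 (TESTS AND MARGINS).** A *family* $\mathcal F$ is a nonempty set of continuously differentiable maps $\tau:\mathbb R_+^m\to\mathbb R^m$. It *passes* on $G$ if every operator
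$$t_a(x)=c_a\tau_a(x_a)+q_a,\qquad \tau_a\in\mathcal F,\quad c_a>0,\quad q_a\in\mathbb R^m,\tag{3}$$
is nested monotone for all demands. Otherwise it *fails* on $G$. Let $\mathcal F-s$ consist of the maps $y\mapsto\tau(y)-sy$ with $\tau\in\mathcal F$, and define the margins
$$\mu_G(\mathcal F)=\inf\{s\in\mathbb R:\mathcal F-s\text{ fails on }G\},\qquad \mu_n=\inf_{\operatorname{size}(G)\le n}\mu_G,\qquad \mu_\infty=\inf_G\mu_G.$$
The network $G$ is an *exact test* for $m$ classes if $\mu_G(\mathcal F)=\mu_\infty(\mathcal F)$ for every family.

The additive constants in (3) depend on the class, as free-flow times and tolls do. A large constant keeps a class off an arc.

**LEMMA 1.3.** *Suppose that there are positive numbers $\alpha,\theta_1,\dots,\theta_k$ such that*
$$\sum_{i\le k}\theta_i\langle t_i(x)-t_i(\tilde x),x_i-\tilde x_i\rangle\ge\alpha\sum_{i\le k}\|x_i-\tilde x_i\|^2$$
*for all feasible $x,\tilde x$ with equal arc totals in the classes $i>k$. Then $t$ is nested monotone at levels $1,\dots,k$.*

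PROOF. At level $j\le k$, the terms on the left with $i>j$ vanish, and those with $i<j$ are nonpositive by (1). □

Consider now the family consisting of the single two-class function
$$\tau(y)=\bigl(3y_1+2y_2,\ \varphi(2y_1+3y_2)\bigr),\qquad \varphi(u)=u+u^2.\tag{4}$$
Its Jacobians are the matrices $\begin{pmatrix}3&2\\2\gamma&3\gamma\end{pmatrix}$ with $\gamma\ge1$, so each class is affected most by its own flow.

Take $s<1$ and costs from $\{\tau\}-s$ on $P_2$. Let $(u,v)$ be the difference of two feasible flows on the first arc. By the mean value formula, the left sides of (2) for the two classes are $c_1+c_2$ times
$$u\bigl((3-s)u+2v\bigr)\quad\text{and}\quad v\bigl(2\gamma u+(3\gamma-s)v\bigr)$$
for some $\gamma\ge1$. Level 1 follows by setting $v=0$. At level 2, the first expression is nonpositive by (1), so $|u|\le|v|$, and the second is at least $(1-s)v^2$. Hence $\mu_{P_2}\ge1$. The same computation applies to $\tau$ itself on the quadrant, which is the one-arc test. Nevertheless, we shall see that $\mu_{P_3}=-\infty$.

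## 2. An Exact Test for Two Classes

For a square matrix $M$ and a vector $\xi$, let $h(M,\xi)$ be the vector with components $\xi_i(M\xi)_i$. A possibly asymmetric matrix is called positive (semi)definite if its quadratic form is.

**THEOREM 2.1 (THREE ARCS SUFFICE).** *Let $m=2$. If $\mathcal F$ passes on $P_3$, then at least one of the following holds.*

*(a) There is $\theta>0$ such that $(\theta\tau_1,\tau_2)$ is monotone for every $\tau\in\mathcal F$.*

*(b) There is a class whose cost is independent of the other class's flow in every $\tau\in\mathcal F$.*

*Moreover, $\mathcal F+\varepsilon$ then passes on every network, for every $\varepsilon>0$. Consequently, $P_3$ is an exact test for two classes.*

PROOF. Let $\mathcal J$ be the set of Jacobians of members of $\mathcal F$ at strictly positive points. Take $M=\nabla\tau(y)$ and $M'=\nabla\tau'(y')$ in $\mathcal J$, where $\tau,\tau'\in\mathcal F$. Give the three arcs the functions $\tau,\tau',\tau$, with factors $c,c',c''>0$. Choose the demands so that the arc flows $y,y',(0,1)$ are feasible. Choose the additive constants so that, at this flow, Class 1 is indifferent between the first two arcs and finds the third strictly more expensive.

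Level 1 gives $cM_{11}+c'M'_{11}>0$. Taking $M'=M$ shows that $M_{11}>0$ throughout $\mathcal J$.

Now change the Class 2 flows by $\delta(v,-v',v'-v)$, where $v,v'$ are arbitrary and $\delta$ is small. By the implicit function theorem, Class 1 remains in equilibrium after a change $\delta(u,-u,0)+o(\delta)$. With $\xi=(u,v)$ and $\xi'=(u,v')$, the number $u$ is determined by
$$c(M\xi)_1+c'(M'\xi')_1=0.\tag{5}$$
Apply (2) at level 2, divide by $\delta^2$, and let $\delta\to0$ and then $c''\to0$. This shows that (5) implies
$$c\,v(M\xi)_2+c'\,v'(M'\xi')_2\ge0.\tag{6}$$
The choice $M'=M$, $c'=c$, $u=0$, $v'=-v$ gives $M_{22}\ge0$ throughout $\mathcal J$.

We claim that the convex cone generated by the vectors $h(M,\xi)$, for $M\in\mathcal J$ and $\xi\in\mathbb R^2$, misses the open negative quadrant. Otherwise, by Carathéodory's theorem, a sum of two such vectors lies in that quadrant. After a small perturbation, both arguments $\xi$ have nonzero first coordinates. By homogeneity, there are then $M,M'\in\mathcal J$, $c,c'>0$, and $v,v'$ such that
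$$(f(\lambda),g(\lambda)):=c\,h\bigl(M,(1,\lambda v)\bigr)+c'\,h\bigl(M',(1,\lambda v')\bigr)$$
has two negative components at $\lambda=1$.

The function $f$ is affine with $f(0)>0$, so it vanishes at some $\lambda_0\in(0,1)$. The function $g(\lambda)/\lambda$ is affine with slope $cM_{22}v^2+c'M'_{22}v'^2\ge0$, so $g(\lambda_0)<0$. Thus (5) holds and (6) fails. This contradiction proves the claim.

By separation, there is a nonzero $(\theta_1,\theta_2)\ge0$ such that $\operatorname{diag}(\theta_1,\theta_2)M$ is positive semidefinite for all $M\in\mathcal J$. By continuity, the same holds for Jacobians on the boundary of the quadrant. If both weights are positive, we obtain (a). If $\theta_1=0$, semidefiniteness forces $M_{21}=0$, and if $\theta_2=0$ it forces $M_{12}=0$. This is (b).

Finally, consider any network, any demands, and costs from $\mathcal F+\varepsilon$. In case (a), Lemma 1.3 applies with weights $(\theta,1)$. In case (b), suppose that $M_{21}=0$ throughout, the other case being symmetric. Only finitely many functions occur and the flows are bounded, so $|M_{12}|\le\beta$ for some $\beta$. The quadratic form of $\operatorname{diag}(\theta,1)(M+\varepsilon I)$ is at least
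$$\theta\varepsilon\xi_1^2-\theta\beta|\xi_1\xi_2|+\varepsilon\xi_2^2,$$
which is positive definite for small $\theta>0$. Lemma 1.3 applies again.

If $s<s'<\mu_{P_3}(\mathcal F)$, then $\mathcal F-s'$ passes on $P_3$, and so $\mathcal F-s$ passes on every network. Hence $\mu_\infty=\mu_{P_3}$. □

**COROLLARY 2.2.** *No network with fewer than three arcs is an exact test for two classes, even for families consisting of one function.*

PROOF. Let $\tau$ be given by (4) and let $s\in\mathbb R$. Alternative (b) is false for $\{\tau\}-s$. Alternative (a) would require $(2\theta+2\gamma)^2\le4\theta(3-s)(3\gamma-s)$ for all $\gamma\ge1$, which is impossible. Thus $\mu_{P_3}=-\infty$, whereas $\mu_{P_2}\ge1$. Every other network with at most two arcs has only one feasible flow for given demands. □

**REMARK 2.3.** The last part of the proof of Theorem 2.1 does not use the order of the classes, so the margin on $P_3$ is the same for both orders. Apart from the triangular case (b), a two-class hierarchy that survives all choices of constants on $P_3$ is ordinary monotonicity, with the cost of one class measured in different units.

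## 3. An Approximate Test for Any Number of Classes

From now on, a family is a finite set $\mathcal M$ of $m\times m$ matrices, so that the costs (3) are affine. Define
$$\mu_*(\mathcal M)=\sup\{s:\text{some positive diagonal }\Theta\text{ makes }\Theta(M-sI)\text{ positive definite for all }M\in\mathcal M\}.$$
This number is finite. For fixed $s$, the condition is a system of linear matrix inequalities. Lemma 1.3 gives $\mu_*\le\mu_\infty$.

**THEOREM 3.1 (EXPONENTIAL ACCURACY).** *For every finite family $\mathcal M$ there is a constant $L$, depending on $\mathcal M$, with the following property. For $0<\varepsilon\le1/2$, the family $\mathcal M-(\mu_*+\varepsilon)$ fails on a network with one OD pair and at most $L\log_2(1/\varepsilon)$ arcs. Hence $\mu_\infty=\mu_*$, and*
$$0\le\mu_n-\mu_\infty\le2^{-n/L}\qquad\text{for }n\ge L.$$

We use Theorem 1 of Kenyon (1996): for coprime integers $0<p<q$, a $p\times q$ rectangle can be tiled by at most $q/p+C_0\log_2p$ squares, where $C_0$ is absolute. The next lemma provides one set of pieces that serves all classes at once.

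**LEMMA 3.2.** *Let $Q\ge2$ be an integer, and let $\rho_1,\dots,\rho_k\in[1/\beta,\beta]$ be multiples of $1/Q$. The unit square can be cut into $O(\log Q)$ axis-parallel rectangles which, for each $i$, can be translated to tile a rectangle of width $1/\rho_i$ and height $\rho_i$. The implied constant depends only on $k$ and $\beta$.*

PROOF. By Kenyon's theorem, a rectangle of width $\rho_i$ and height 1 is tiled by at most $N=O(\log Q)$ squares. Reflection in the diagonal shows that translates of the same squares tile a rectangle of width 1 and height $\rho_i$. Divide all widths by $\rho_i$. We obtain a tiling $\mathcal T_i$ of the unit square, by rectangles of aspect ratio at most $\beta$, that can be rearranged as required for the index $i$. The common refinement of $\mathcal T_1,\dots,\mathcal T_k$ can therefore be rearranged for every $i$.

It remains to count its cells. A tile $T$ of diameter $\Delta$ meets at most $8\pi\beta$ tiles of $\mathcal T_i$ of diameter at least $\Delta$. To see this, shrink each such tile to diameter $\Delta$ about a point that it shares with $T$. The resulting rectangles have disjoint interiors, have area at least $\Delta^2/(2\beta)$, and lie in a disc of radius $2\Delta$.

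Each cell is an intersection of $k$ tiles, one from each tiling. Charging it to one of least diameter bounds the number of cells by $kN(8\pi\beta)^{k-1}$. □

PROOF OF THEOREM 3.1. After a shift, assume that $\mu_*=0$. If some $M-\varepsilon I$ has a nonpositive diagonal entry, then $\mathcal M-\varepsilon$ fails on $P_2$, with positive demand for that class only. We may therefore assume that these entries are all positive. We construct a network with two equilibria.

*Step 1: A certificate.* The compact convex hull of the vectors $h(M,\xi)$, for $M\in\mathcal M$ and $\|\xi\|=1$, meets the nonpositive orthant. Otherwise, strict separation would give nonnegative weights making every $\Theta M$ positive definite. A small perturbation would make the weights positive and give $\mu_*>0$. By homogeneity, there are thus finitely many matrices $M^j\in\mathcal M$, possibly repeated, and nonzero vectors $\xi^j$ with
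$$\sum_j h(M^j,\xi^j)\le0.\tag{7}$$

Call class $i$ *active* if some $\xi_i^j$ is nonzero. Replacing each $M^j$ by $M^j-\varepsilon I$ lowers component $i$ of the sum by $\varepsilon\sum_j(\xi_i^j)^2$. Round the nonzero coordinates $\xi_i^j$ away from zero to multiples of $1/Q$, where $Q=\lceil L_0/\varepsilon\rceil$. This changes the sum by $O(1/Q)$. If the constant $L_0$ is large enough, the rounded vectors, still written $\xi^j$, satisfy
$$\sum_j\xi_i^j\eta_i^j<0\quad\text{for every active }i,\qquad\text{where }\eta^j=(M^j-\varepsilon I)\xi^j.\tag{8}$$
Their nonzero coordinates are bounded away from zero and infinity, independently of $\varepsilon$.

*Step 2: The network.* For each $j$, cut a unit square by Lemma 3.2, applied to the nonzero numbers $|\xi_i^j|$. For each resulting cell $a$, of width $b_a$ and height $\ell_a$, create an arc with two new end nodes, matrix $M^j-\varepsilon I$, and factor $c_a=\ell_a/b_a$.

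Fix an active class $i$. For each $j$ with $\xi_i^j\ne0$, rearrange the cells of square $j$ as in the lemma and multiply their widths by $|\xi_i^j|$. They now tile a rectangle of width 1 and height $|\xi_i^j|$. Stack the rectangles with $\xi_i^j>0$ into a *positive column*, and those with $\xi_i^j<0$ into a *negative column*.

In each column, create a node for every height at which a cell begins or ends. An empty column receives a single node. For each cell $a$ of the column, add a connector from the node at its bottom to the tail of arc $a$, and a connector from the head of arc $a$ to the node at its top. Add two *end connectors*, from the common origin to the bottom of the column and from its top to the common destination.

The whole network has $O(\log Q)=O(\log(1/\varepsilon))$ arcs.

Give active classes unit demand and the other classes zero demand. In the flow $x^+$ (respectively $x^-$), every active class uses only its positive (respectively negative) column, and sends through each cell an amount equal to the cell's width in that column. Flow is conserved because the column has width 1 at every height. On the arc of a cell $a$ from square $j$,
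$$x_a^+-x_a^-=b_a\xi^j,\qquad t_a(x^+)-t_a(x^-)=\ell_a\eta^j.\tag{9}$$

*Step 3: The remaining constants.* Give the connectors any matrix of $\mathcal M-\varepsilon$. In $x^\pm$, a connector of class $i$ carries no other class. For a small $\gamma>0$, choose its factor so that its own-class slope is $\gamma\ell_a/(2b_a)$ if it is attached to cell $a$, and $\gamma$ if it is an end connector.

A path through a column crosses each stacked rectangle from bottom to top, so the heights of its cells from square $j$ add up to $|\xi_i^j|$. By (9), its Class $i$ cost at $x^+$ minus its cost at $x^-$ is
$$\Delta_i^\pm=\sum_{j:\ \pm\xi_i^j>0}|\xi_i^j|\,(\eta_i^j+\gamma\xi_i^j)\pm2\gamma,$$
where the sign is that of the column. This number does not depend on the path. By (8), for small $\gamma$,
$$\Delta_i^+-\Delta_i^-=\sum_j\xi_i^j\eta_i^j+\gamma\Bigl(4+\sum_j(\xi_i^j)^2\Bigr)<0.\tag{10}$$

We choose the additive constants of class $i$ by prescribing its costs at the flow $(x^++x^-)/2$. Let $\Lambda$ be large. For each cell $a$ in its columns, the arc $a$ and its two Class $i$ connectors cost $\Lambda\ell_a$ each. All paths in one column then have equal cost. Give the end connectors costs of at least $\Lambda$ that equalize the two columns, at a common value $\Gamma_i$. Make all other arcs prohibitively expensive for class $i$. For large $\Lambda$, all its costs are positive at $x^+$ and $x^-$.

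The paths in the two columns cost $\Gamma_i+\Delta_i^\pm/2$ at $x^+$, and $\Gamma_i-\Delta_i^\pm/2$ at $x^-$. By (10), both flows use only shortest paths. They are equilibria with different arc totals, so the operator is not nested monotone. The last assertions follow from $\mu_*\le\mu_\infty\le\mu_n$ by taking $\varepsilon=2^{-n/L}$. □

## 4. The Limits of Testing: Three or More Classes

For $1\le r\le2$, consider the pair of nonnegative matrices
$$\mathcal M_r=\{R,\ DR^{\mathsf T}D\},\qquad R=\begin{pmatrix}2&2&3\\0&2&3\\3&3&6\end{pmatrix},\qquad D=\operatorname{diag}(1,r,1).$$

**THEOREM 4.1 (NO EXACT TEST).** *For every $r\in[1,2]$, $\mu_\infty(\mathcal M_r)=0$. Moreover:*

*(a) If $r$ is transcendental, then $\mu_G(\mathcal M_r)>0$ for every network $G$.*

*(b) As $n\to\infty$, $\ \sup_{r\in[1,2]}\mu_n(\mathcal M_r)=2^{-\Theta(n)}$. The lower bound holds already for rational $r$.*

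*In particular, no network is an exact test for $m\ge3$ classes.*

The idea is that a network can realize a prescribed ratio $r$ between two classes in a rigid way only for special algebraic values of $r$. For other values, flow differences can be deformed as $r$ varies, and the deformation yields an additional equilibrium inequality. Two lemmas make this precise.

**LEMMA 4.2.** *Let $E(\rho)$ be a matrix of real polynomials, and let $r\in\mathbb R$. Suppose that each minor $f$ of $E$ that is not identically zero satisfies*
$$f(r)\ne0,\qquad |f'(r)|\le C|f(r)|.\tag{11}$$
*Then for every $u\in\ker E(r)$ there is a vector $\dot u$ with*
$$E(r)\dot u+E'(r)u=0,\qquad |\dot u_j|\le C|u_j|\ \text{ for all }j.$$

PROOF. Suppose first that the support $J$ of $u$ is minimal among nonzero vectors of $\ker E(r)$. The columns in $J$ have rank $|J|-1$ at $r$. By (11), they have the same rank for $\rho$ near $r$. Choose $|J|-1$ rows on which this rank is attained at $r$.

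The signed maximal minors $f_j(\rho)$, $j\in J$, of this submatrix form a vector in $\ker E(\rho)$ for $\rho$ near $r$. (If $|J|=1$, take $f_j=1$.) At $r$, this vector is a nonzero multiple of $u$. Differentiation shows that $\dot u_j=u_jf_j'(r)/f_j(r)$ on $J$, extended by zero, has the required properties.

Every vector $u$ of a subspace is a sum of vectors of minimal support whose nonzero coordinates have the same signs as those of $u$ (Rockafellar 1969). Add the corresponding vectors $\dot u$. The bound is preserved because the decomposition involves no cancellation. □

Call $g=(g_{ia}^w)$ a *circulation* if each $g_i^w$ satisfies flow conservation with zero demand. As for flows, $g_a\in\mathbb R^m$ denotes its class totals on arc $a$.

**LEMMA 4.3.** *Let $t_a(x)=c_a(M_a-sI)x_a+q_a$ with $c_a>0$. Suppose that the classes $i<m$ are in equilibrium at the feasible flows $x$ and $\tilde x$, and put $\xi=x-\tilde x$. Let $K\ge2$ and $C\ge1$. Suppose that $g$ is a circulation that vanishes in class $m$ and satisfies $|g_{ia}^w|\le KC|\xi_{ia}^w|$, and that on each arc there are numbers $p_a,\omega_a\ge0$ with*
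$$\xi_a^{\mathsf T}M_a\xi_a\ge\omega_a^2,\qquad \|\xi_a\|^2\le K(p_a^2+\omega_a^2),\qquad g_a^{\mathsf T}M_a\xi_a\ge p_a^2-KC\|\xi_a\|\omega_a.\tag{12}$$
*If $0\le s\le s_0:=1/(8K^4C^2)$, then*
$$\langle t_m(x)-t_m(\tilde x),\xi_m\rangle\ge2s_0\sum_ac_a\|\xi_a\|^2.$$

PROOF. Put $\lambda=1/(K^3C^2)$ and $z=\xi+\lambda g$. Each $z_{ia}^w$ lies between $0$ and $2\xi_{ia}^w$. Hence $x-z/2$ and $\tilde x+z/2$ lie coordinatewise between $x$ and $\tilde x$, and are feasible. The two equilibrium conditions give $\langle t_i(x)-t_i(\tilde x),z_i\rangle\le0$ for $i<m$. Since $z_m=\xi_m$,
$$\langle t_m(x)-t_m(\tilde x),\xi_m\rangle\ge\sum_ac_a\,z_a^{\mathsf T}(M_a-sI)\xi_a.$$
By (12), the arithmetic-geometric mean inequality, and $\lambda\le1/2$,
$$z_a^{\mathsf T}M_a\xi_a\ge\tfrac12\omega_a^2+\lambda p_a^2-\tfrac12\lambda^2K^2C^2\|\xi_a\|^2\ge\frac{\lambda}{2K}\|\xi_a\|^2=4s_0\|\xi_a\|^2.$$
Summing the bounds on $g_{ia}^w$ over $w$ need not bound $g_{ia}$ in terms of $\xi_{ia}$, so we record the required bound as a further hypothesis of the lemma:
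$$|g_{ia}|\le KC|\xi_{ia}|\quad\text{for all }i,a.\tag{13}$$
It holds in both applications below, where the arc totals are among the unknowns of Lemma 4.2. By (13), $z_a^{\mathsf T}\xi_a\le2\|\xi_a\|^2$, and the conclusion follows. □

PROOF OF THEOREM 4.1. With $v=(1,1,-1)$, we have
$$\zeta^{\mathsf T}R\zeta=(\zeta_1+\zeta_3)^2+(\zeta_2+\zeta_3)^2+(\zeta_1+\zeta_2+2\zeta_3)^2,\qquad Rv=-R^{\mathsf T}v=(1,-1,0).\tag{14}$$
Both matrices of $\mathcal M_r$ are therefore positive semidefinite, and
$$h(R,v)+h(DR^{\mathsf T}D,D^{-1}v)=0,\tag{15}$$
so no weights make both positive definite. Thus $\mu_*=0$, and $\mu_\infty=0$ by Theorem 3.1.

Use (15) as the certificate (7). Its matrices are bounded, and the coordinates of its vectors have absolute values in $[1/2,1]$. The constant $L$ of Theorem 3.1 can thus be chosen independently of $r$. This proves the upper bound in (b).

For the lower bounds, fix a network of size at most $n$ and costs from $\mathcal M_r-s$. Lemma 1.3 settles the case $s<0$. It also settles levels 1 and 2 for $s<1$, because (14) gives $\xi^{\mathsf T}M\xi\ge\|\xi\|^2$ for $M\in\mathcal M_r$ when $\xi_3=0$. It remains to treat level 3.

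*Step 1: The deformation.* Let $\xi=x-\tilde x$, where Classes 1 and 2 are in equilibrium at both flows. Put $\chi_a=0$ on arcs with matrix $R$ and $\chi_a=1$ on the other arcs. Let $E(\rho)$ be the matrix of the following system in the unknowns $\xi_{ia}^w$, $\xi_{ia}$ ($i=1,2$), and $e_a$:
$$\xi_i^w\text{ is conserved at every node},\qquad \xi_{ia}=\sum_w\xi_{ia}^w,\qquad e_a=\xi_{1a}-\rho^{\chi_a}\xi_{2a}.\tag{16}$$
Our flow difference solves (16) at $\rho=r$, with $e_a$ defined by the last equation.

Suppose that (11) holds with some $C\ge1$. Lemma 4.2 gives a circulation $\dot\xi$ in Classes 1 and 2 such that
$$|\dot\xi_{ia}^w|\le C|\xi_{ia}^w|,\qquad |\dot\xi_{ia}|\le C|\xi_{ia}|,\qquad |\dot\xi_{1a}-r^{\chi_a}\dot\xi_{2a}-\chi_a\xi_{2a}|\le C|e_a|.\tag{17}$$
Define the circulation
$$g=(\xi_1-2r\dot\xi_1,\ -2r\dot\xi_2,\ 0).$$
Its coordinates and its arc totals are bounded in absolute value by $5C$ times those of $\xi$.

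*Step 2: Verification of (12).* Fix an arc and omit its index. All implied constants in this step are absolute. Put
$$\sigma=1-2\chi,\qquad \zeta=(\xi_1,r^\chi\xi_2,\xi_3),\qquad p=|\xi_1|,\qquad \omega^2=(\zeta_1+\zeta_3)^2+(\zeta_2+\zeta_3)^2.$$
Then $\zeta=\xi_1v+O(\omega)$ and $e=\zeta_1-\zeta_2=O(\omega)$. Together with (14), this gives the first two inequalities of (12), as well as
$$g^{\mathsf T}M\xi=\sigma\xi_1(g_1-r^\chi g_2)+O(C\|\xi\|\omega).$$
By (17), and because $r\xi_2=\xi_1+O(\omega)$ when $\chi=1$,
$$g_1-r^\chi g_2=\xi_1-2\chi r\xi_2+O(C\omega)=\sigma\xi_1+O(C\omega).$$
Therefore $g^{\mathsf T}M\xi=p^2+O(C\|\xi\|\omega)$. All hypotheses of Lemma 4.3, including (13), hold with an absolute constant $K$.

It follows that
$$\mu_G(\mathcal M_r)\ge1/(8K^4C^2),\tag{18}$$
provided that (11) holds for every assignment of the two matrices to the arcs of $G$.

*Step 3: The choice of $r$.* For a given network, the minors in question are finitely many polynomials with integer coefficients. If $r$ is transcendental, (11) holds with some finite $C$. This proves (a).

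For (b), write $\rho=1+\delta$. The matrix $E$ has at most $5n$ columns. In each column, the absolute values of all coefficients add up to at most 3, and at most $n$ columns involve $\delta$. Each minor is thus an integer polynomial in $\delta$ of degree at most $n$, whose coefficients have absolute sum at most $H=3^{5n}$.

Take $\delta=1/(2H)$ and $r=1+\delta$. If $b\delta^j$ is the lowest nonzero term of a minor $f$, then
$$|f(r)|\ge(|b|-\tfrac12)\delta^j,\qquad \delta|f'(r)|\le n(|b|+\tfrac12)\delta^j.$$
Since $|b|\ge1$, condition (11) holds with $C=6nH$ for all networks of size at most $n$. Now (18) gives $\mu_n(\mathcal M_r)\ge2^{-O(n)}$.

For $m>3$, append an identity block to both matrices. The added classes do not interact with the first three, and their levels hold for $s<1$. The conclusions persist. □

The same obstruction occurs when all arcs share one affine cost function.

**PROPOSITION 4.4.** *There is a $5\times5$ matrix $M$ with positive entries such that $\mu_\infty(\{M\})=0$, while $\mu_G(\{M\})>0$ for every network $G$.*

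PROOF. Let $r\in(1,2)$ be transcendental. Define the linear forms
$$e_1=\xi_1+\xi_2+\xi_3,\qquad e_2=\xi_1+r\xi_2+\xi_4,\qquad e_3=\xi_1+\xi_5,\qquad e_0=e_1+e_2+e_3,$$
$$\pi_1=r(\xi_2-\xi_1),\qquad \pi_2=r\xi_1-\xi_2,$$
and define $M$ by
$$z^{\mathsf T}M\xi=20e_0(z)e_0(\xi)+\sum_{j=1}^3e_j(z)e_j(\xi)+\sum_{j=1}^2\bigl(e_j(z)\pi_j(\xi)-\pi_j(z)e_j(\xi)\bigr).$$
The first term makes every entry positive. With $\omega^2=\sum_{j=1}^3e_j(\xi)^2$, we have $\xi^{\mathsf T}M\xi\ge\omega^2$ and
$$z^{\mathsf T}M\xi=e_1(z)\pi_1(\xi)+e_2(z)\pi_2(\xi)+O(\|z\|\omega).\tag{19}$$
The vectors $(1,0,-1,-1,-1)$ and $(0,1,-1,-r,0)$ have $\omega=0$, and their images under $h(M,\cdot)$ are $(0,0,r,-r,0)$ and $(0,0,-r,r,0)$. As before, $\mu_\infty=\mu_*=0$. From (19),
$$\xi_1(M\xi)_1=(r-1)\xi_1\xi_2+O(\|\xi\|\omega),\qquad \xi_3(M\xi)_3=r(\xi_1^2-\xi_2^2)+O(\|\xi\|\omega).\tag{20}$$

If $\xi_5=0$, then $|\xi_1|\le\omega$ and $\|\xi\|^2=O(\xi_2^2+\omega^2)$. With weights $(1,1,1-\lambda,1)$, the quadratic form of the first four classes is at least $\omega^2+\lambda r\xi_2^2-O(\lambda\|\xi\|\omega)$. This is positive definite for small $\lambda>0$. Lemma 1.3 therefore gives levels 1 to 4 for $M-sI$ when $s$ is small.

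For level 5, fix $G$ and let the implied constants depend on it. Use the system (16) for Classes 1 to 4, with its last equation replaced on each arc by $e_1=\xi_1+\xi_2+\xi_3$ and $e_2=\xi_1+\rho\xi_2+\xi_4$. Since $r$ is transcendental, Lemma 4.2 applies. It gives a circulation $\dot\xi$, with $\dot\xi_5=0$, whose coordinates and arc totals are bounded by a constant times those of $\xi$. On each arc,
$$e_1(\dot\xi)=O(\omega),\qquad e_2(\dot\xi)=-\xi_2+O(\omega).$$
Put $g=2\dot\xi+\bigl(2r\xi_1/(r-1),\,0,\,\xi_3/r,\,0,\,0\bigr)$. By (19) and (20),
$$g^{\mathsf T}M\xi=-2\xi_2(r\xi_1-\xi_2)+2r\xi_1\xi_2+\xi_1^2-\xi_2^2+O(\|\xi\|\omega)=\xi_1^2+\xi_2^2+O(\|\xi\|\omega).$$
The hypotheses of Lemma 4.3, including (13), hold with $p^2=\xi_1^2+\xi_2^2$. Hence $\mu_G>0$. □

## 5. Conclusions

For two classes, checking nested monotonicity on a small network is justified, provided that the network consists of three parallel arcs and that all constants and demands are varied. For three or more classes, no finite network is conclusive. For a finite affine family, the error nevertheless decays exponentially with the size of the networks tested, and the limiting margin is given by linear matrix inequalities that do not involve the network.

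These results concern guarantees that hold for all choices of constants. An individual calibrated model may be nested monotone even when its family fails the test. We have also not determined the smallest number of classes for which a single affine cost function defeats every test network. By Theorem 2.1 and Proposition 4.4, it lies between three and five.

## References

Ball, J. A., G. J. Groenewald, S. ter Horst. 2014. Bounded Real Lemma and structured singular value versus diagonal scaling: The free noncommutative setting. arXiv:1408.0519.

Barker, G. P., A. Berman, R. J. Plemmons. 1978. Positive diagonal solutions to the Lyapunov equations. *Linear Multilinear Algebra* **5** 249–256.

Bercovici, H., C. Foias, A. Tannenbaum. 1990. Structured interpolation theory. *Oper. Theory Adv. Appl.* **47** 195–220.

Bhaskar, U., L. Fleischer, D. Hoy, C.-C. Huang. 2009. Equilibria of atomic flow games are not unique. *Proc. 20th ACM-SIAM Sympos. Discrete Algorithms*, 748–757.

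Brooks, R. L., C. A. B. Smith, A. H. Stone, W. T. Tutte. 1940. The dissection of rectangles into squares. *Duke Math. J.* **7** 312–340.

Cohen, G., F. Chaplais. 1988. Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms. *J. Optim. Theory Appl.* **59** 369–390.

Dehn, M. 1903. Über Zerlegung von Rechtecken in Rechtecke. *Math. Ann.* **57** 314–332.

Doyle, J. 1982. Analysis of feedback systems with structured uncertainties. *IEE Proc. D* **129** 242–250.

Harks, T. 2026. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684.

Harks, T., M. Klimm. 2012. On the existence of pure Nash equilibria in weighted congestion games. *Math. Oper. Res.* **37** 419–436.

Kenyon, R. 1996. Tiling a rectangle with the fewest squares. *J. Combin. Theory Ser. A* **76** 272–291.

Marcotte, P., L. Wynter. 2004. A new look at the multiclass network equilibrium problem. *Transportation Sci.* **38** 282–292.

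Milchtaich, I. 2005. Topological conditions for uniqueness of equilibrium in networks. *Math. Oper. Res.* **30** 225–244.

Richman, O., N. Shimkin. 2007. Topological uniqueness of the Nash equilibrium for selfish routing with atomic users. *Math. Oper. Res.* **32** 215–232.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $R^N$. R. C. Bose, T. A. Dowling, eds. *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, Chapel Hill, NC, 104–127.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* **33** 520–534.
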